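# The Limits of Sequential A/B Testing with Fat Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the A/B testing problem of Azevedo, Deng, Montiel Olea, Rao and Weyl, a firm fixes all sample sizes in advance. We determine how much it can gain by adapting them to the data, when noise is Gaussian, the prior is known, and the number $n$ of users per idea tends to zero. For every prior with a finite mean, fully sequential experimentation is worth at most $(2\sqrt{2\pi e}+o(1))\log(1/n)$ times as much as the best static design. Against designs with a fixed number $k$ of rounds, the same bound holds with the $k$-fold iterated logarithm. A single prior attains all of these bounds. The constant comes from a sharp inequality between the power function of a sequential test and its expected sample size. For priors with a negative mean, adaptivity cannot move the critical tail coefficient of 3: the payoff from a fixed pool of users is bounded in the number of ideas if and only if quality exceeds $d$ with probability $O(d^{-3})$. For such priors with power-law tails of coefficient between 1 and 3, we find the exact asymptotic value of each number of rounds.

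## 1 Introduction

A firm that screens many ideas rarely has to commit to its sample sizes. It can look at early results, abandon ideas that look dull, and move their users elsewhere. This freedom seems especially useful when a few outliers carry most of the value.

Azevedo et al. (2020), henceforth ADMRW, study a firm without this freedom. Suppose that idea quality has a negative mean and power-law tails with coefficient $\alpha$. They show that a small experiment with $n$ users is worth roughly $n^{(\alpha-1)/2}$. Hence $\alpha=3$ separates the priors that reward many small experiments from those that do not.[^1] This paper asks how far any adaptive design can improve on these results.

Our main result is an exact limit on the improvement. As $n\to0$, unrestricted adaptivity multiplies the value of data by at most $(2\sqrt{2\pi e}+o(1))\log(1/n)$, for any prior with a finite mean. If the firm already uses $k$ rounds, the logarithm is iterated $k$ times and the constant stays the same. We exhibit a prior for which equality holds for every $k$. Logarithmic and iterated-logarithmic gains are familiar from search problems.[^2] To our knowledge, neither a bound valid for all priors nor the sharp constant was known for the A/B testing problem.

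Section 2 sets up the model. Each idea generates a Brownian motion whose drift is its quality.[^3]

Section 3 states the results. The main tool is Theorem 1. It says that any rule that drops an idea at a stopping time $\theta$ satisfies

$$\int_0^\infty \mathbb P_\delta(\theta=\infty)\,\frac{2\,d\delta}{\delta^3}\le\sqrt{2\pi e}\;\mathbb E_0[\theta],$$

where the subscript is the true quality. The constant is approached by rules that drop an idea once its t-statistic falls below one.[^4] Theorem 2 uses this inequality to describe the sequential production function for any prior with a negative mean. Theorem 3 gives exact asymptotics for power-law tails, and Theorem 4 is the main result. Corollary 1 shows that the threshold $\alpha=3$ survives all adaptive designs. Section 4 concludes, and the proofs are in the Appendix.

[^1]: Theorem numbers for ADMRW refer to their August 2019 version. Azevedo et al. (2023) and Sudijono et al. (2024) develop the static problem further. The nonconcavity of the value of information goes back to Radner and Stiglitz (1984).

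[^2]: The closest work is Malloy et al. (2013). With two known distributions, they show that nonadaptive search for a rare population needs logarithmically more samples than repeated sequential probability ratio tests. Jamieson et al. (2016) allow unknown parameters. Agarwal et al. (2017) show that iterated logarithms govern the search for the most biased coins in few rounds, and our Lemma A.3 borrows their schedule of batch sizes. Schmit et al. (2019) characterize the policy that minimizes the time to a discovery when ideas are abundant. In our problem effects of every size matter at once, and one test must serve all of them.

[^3]: This is the setting of Chernoff (1961) and Fudenberg et al. (2018). Ekström and Vaicenavicius (2015) study optimal boundaries for general priors under 0–1 loss. Doerks et al. (2026) give sharp bounds on the savings from sequential testing between two simple hypotheses with equal error probabilities.

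[^4]: The special role of the boundary $\sqrt t$ was found by Breiman (1967) and Shepp (1967). Proving a sharp inequality with a self-similar supermartingale is the method of Davis (1976). Mixtures of likelihood ratios and time inversion are classical tools (Robbins and Siegmund, 1970). We believe that the inequality itself is new.

## 2 The Sequential A/B Testing Problem

### 2.1 Model

An idea has quality $\Delta$, drawn from a known prior $G$ with finite mean $M$. We count users in units of the noise variance. After $t$ users, the firm has seen the path of

$$X_t=\Delta t+W_t,$$

where $W$ is an independent standard Brownian motion. The estimate $X_t/t$ is the signal in ADMRW. The filtration $(\mathcal F_t)$ is generated by $X$ and by an independent randomization available at time 0.

A *test* is a bounded stopping time $\tau$ together with an event $A\in\mathcal F_\tau$ on which the idea is implemented. Its *cost* is $\mathbb E[\tau]$, and its *value* is $\mathbb E[\Delta 1_A]-M^+$. It has *$k$ rounds* if there are times $0=\tau_0\le\dots\le\tau_k=\tau$ with each $\tau_j$ measurable with respect to $\mathcal F_{\tau_{j-1}}$.

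The *sequential production function* $F(n)$ is the supremum of the value over tests of cost at most $n$. The function $F_k(n)$ is the same supremum over $k$-round tests.

### 2.2 Discussion

Both $F$ and $F_k$ are nondecreasing and vanish at zero. They are concave, because tests can be mixed. In particular, $F_1$ is the least concave majorant of the production function of ADMRW. The static firm is thus allowed to concentrate its users on a fraction of the ideas.

Batch sizes in a $k$-round test may depend arbitrarily on earlier data. Requiring $\tau$ to be bounded loses nothing, since an integrable stopping time can be truncated. The limit $n\to0$ is the one in Theorem 2 of ADMRW. It describes experiments that are noisy relative to a typical idea.

### 2.3 Assumptions and Notation

We assume nothing about $G$ beyond $\mathbb E|\Delta|<\infty$, unless stated. We write $\mathbb P_\delta$ and $\mathbb E_\delta$ for probability and expectation given $\Delta=\delta$. The *power* of a test is $\beta(\delta)=\mathbb P_\delta(A)$. The $k$-fold iterated logarithm is $\log_k$, and $\phi$ is the standard normal density. Set

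$$\kappa=\sqrt{2\pi e}=1/\phi(1)\approx4.13.$$

The value of implementing exactly the ideas of quality at least $d>0$ is

$$T(d)=\mathbb E[\Delta;\ \Delta\ge d],\qquad T(\infty)=0.$$

If a threshold $d$ could be bought for $d^{-2}$ users, a budget of $n$ would yield

$$U(n)=\sup\{\mathbb E[T(D)]:\ D \text{ a random variable in }(0,\infty],\ \mathbb E[D^{-2}]\le n\}.$$

## 3 Theoretical Results

### 3.1 The Production Function

Consider a firm with $I$ independent ideas drawn from $G$ and a hard limit of $N$ users. In each of $k$ rounds it chooses a batch size for every idea, using all earlier data on all ideas. Let $\Pi_k(I,N)$ be its optimal expected payoff net of $IM^+$, and let $\Pi=\sup_k\Pi_k$.

**Proposition 1** (Reduction to One Idea). *We have $\Pi_k(I,N)\le I\,F_k(N/I)$. For each $n>0$, $\Pi_k(I,nI)/I\to F_k(n)$ as $I\to\infty$. The same statements hold for $\Pi$ and $F$.*

An upper bound on $F$ therefore applies to every adaptive allocation of users across ideas.

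### 3.2 What a Sequential Test Can Detect

A *screen* is a stopping time $\theta\in[0,\infty]$, read as the time at which the idea is dropped, with two properties.

- The survival probability $q(\delta)=\mathbb P_\delta(\theta=\infty)$ is nondecreasing.
- For some $C,\eta>0$, $\mathbb P_\delta(\theta>t)\le Ce^{-\eta t}$ for all $\delta\le\eta$ and all $t$.

The function $q$ is a decreasing limit of continuous functions and is nondecreasing, so it is right-continuous. It is therefore the distribution function of a random variable $D\in(\eta,\infty]$. We call $D$ the *threshold* of the screen.

**Theorem 1** (Power and Expected Sample Size).

1. *For every $\epsilon>0$ there is $R\ge1$ such that, for every test and every $a>0$,*
$$\int_a^\infty\big(\beta(\delta)-R\beta(0)\big)\frac{2\,d\delta}{\delta^3}\le(\kappa+\epsilon)\,\mathbb E_0[\tau].$$
2. *For every stopping time $\theta\in[0,\infty]$,*
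$$\int_0^\infty\mathbb P_\delta(\theta=\infty)\frac{2\,d\delta}{\delta^3}\le\kappa\,\mathbb E_0[\theta].\tag{1}$$
3. *The constant in (1) cannot be lowered, even among screens.*

For a screen, (1) reads $\mathbb E[D^{-2}]\le\kappa\,\mathbb E_0[\theta]$. Wald's information bound gives $q(\delta)\le\delta^2\mathbb E_0[\theta]/2$ for each $\delta$ separately. That bound is not integrable against $\delta^{-3}$, so it does not imply (1) with any constant. The theorem says that no screen comes close to Wald's bound at many scales at once.

The intuition for the constant is as follows. Suppose that the firm drops an idea when $X_t\le\sqrt t$. Up to a common factor, an idea of small quality $\delta$ survives forever with probability $\delta^2$, and an idea of quality zero survives until time $t$ with probability $\phi(1)/t$. Both sides of (1) then grow logarithmically with the horizon, and their ratio tends to $1/\phi(1)$.

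### 3.3 Main Results: The Gain from Adaptivity

The first result describes $F$ without any assumption on the shape of the tails.

**Theorem 2** (Production Function for Arbitrary Tails). *Assume $M<0$. For every $\epsilon>0$ there is $C=C(G,\epsilon)$ such that, for all $n>0$,*

$$(1-e^{-1/2}-\epsilon)\,U(n)-Cn\ \le\ F(n)\ \le\ U\big((\kappa+\epsilon)n\big)+Cn.$$

*Neither $1-e^{-1/2}$ nor $\kappa$ can be replaced by a better constant valid for all such priors.*

Power-law tails allow exact asymptotics. For $1<\alpha\le3$, define

$$\kappa_\alpha=\sup\left\{\frac{\mathbb E[D^{1-\alpha}]^{2/(\alpha-1)}}{\mathbb E_0[\theta]}:\ \theta\text{ a screen with threshold }D,\ \mathbb E_0[\theta]>0\right\},$$

and set

$$t_1(n)=\sqrt{(\alpha-1)\log(1/n)},\qquad t_k(n)=\sqrt{2\log_k(1/n)}\quad(k\ge2).$$

**Theorem 3** (Production Function for Power-Law Tails). *Assume that $M<0$ and that $T$ is regularly varying at infinity with index $1-\alpha$, where $1<\alpha<3$. As $n\to0$:*

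1. *For each fixed $k\ge1$, $F_k(n)\sim T\big(t_k(n)/\sqrt n\big)$.*
2. *$F(n)\sim T\big(1/\sqrt{\kappa_\alpha n}\big)$.*

*Moreover, $1/2\le\kappa_\alpha\le\kappa$, and $\kappa_\alpha\uparrow\kappa$ as $\alpha\uparrow3$.*

The assumption holds for the priors in Theorem 2 of ADMRW with $\alpha<3$, including shifted Student t priors. The case $k=1$ is the integrated form of their result, and $t_1$ is their threshold t-statistic.

In every case, the firm does as well as if it implemented exactly the ideas whose true quality exceeds some number of standard errors $1/\sqrt n$. Each added round lowers this number, but it never falls below $(2\pi e)^{-1/4}\approx0.49$. The total gain is

$$F(n)/F_1(n)\sim\big((\alpha-1)\kappa_\alpha\log(1/n)\big)^{(\alpha-1)/2}.$$

At the estimate $\alpha=1.31$ that ADMRW obtain for Bing, the exponent is $0.155$. The gain is largest at the critical tail.

**Theorem 4** (The Largest Gain from Adaptivity). *Fix $k\ge1$ and let $n\to0$.*

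1. *For every prior with a finite mean,*
$$F(n)\le\big(2\sqrt{2\pi e}+o(1)\big)\log_k(1/n)\,F_k(n).$$
2. *If $M<0$ and $T(d)\sim c\,d^{-2}e^{\sqrt{\log d}}$ for some $c>0$, then*
$$F(n)\sim2\sqrt{2\pi e}\,\log_k(1/n)\,F_k(n).$$

The $o(1)$ term may depend on the prior. Part 2 applies to any prior with a negative mean whose density is proportional to $\delta^{-4}e^{\sqrt{\log\delta}}$ for large $\delta$. We call a prior as in Part 2 *critical*.

The intuition is a comparison of prices. By Theorem 1, a sequential test is essentially a lottery over thresholds, and pays on average at least $d^{-2}/\kappa$ users for threshold $d$. A $k$-round test can buy the same threshold for about $2d^{-2}\log_k(d^2)$ users. The theorem is the ratio of these prices.

### 3.4 The Returns to Lean Experimentation

Lean experimentation spreads a fixed pool of users over more and more ideas. We can say exactly when this has unlimited returns.

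**Corollary 1** (The Threshold Survives Adaptivity). *Assume $M<0$ and fix $N>0$. Then $\sup_I\Pi(I,N)<\infty$ if and only if $\mathbb P(\Delta>d)=O(d^{-3})$ as $d\to\infty$.*

The boundary case falls on the bounded side. For example, a Student t prior with three degrees of freedom and a negative mean has an infinite third absolute moment. Even so, no adaptive design extracts an unbounded payoff from it.

## 4 Conclusion

Adaptivity improves the small-sample production function of ADMRW by at most a logarithmic factor with an explicit, sharp constant. It leaves their power-law exponent for $\alpha<3$ and their critical tail coefficient unchanged.

These comparisons are asymptotic and converge slowly, so they do not measure the gain at a particular platform. We have also not found $\kappa_\alpha$ in closed form for $\alpha<3$.

## A Proofs

### A.1 Notation

Throughout, $Z$ is standard normal with distribution function $\Phi$. Constants $C$ do not depend on $n$ or on the test. Let $S(x)=\sup_{0<y\le x}y^2T(y)$.

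Write $L_\delta(t)=\exp(\delta X_t-\delta^2t/2)$. For any test, $\beta(\delta)=\mathbb E_0[L_\delta(\tau);A]$, which is continuous in $\delta$. Let $\mathrm{kl}$ denote binary relative entropy. The Hellinger bound, data processing and Wald's identity give

$$\big(\sqrt{\beta(\delta)}-\sqrt{\beta(\delta_0)}\big)^2\le\mathrm{kl}\big(\beta(\delta_0),\beta(\delta)\big)\le\tfrac12(\delta-\delta_0)^2\,\mathbb E_{\delta_0}[\tau].\tag{A.1}$$

Let $\Psi\ge0$ be concave and nondecreasing on $[0,\infty)$. Since $T\le\mathbb E|\Delta|$, Jensen's inequality gives

$$T(d)\le\Psi(d^{-2})\ \text{ for all }d\ge d_0\quad\Longrightarrow\quad U(n)\le\Psi(n)+d_0^2\,\mathbb E|\Delta|\,n.\tag{A.2}$$

### A.2 Basic Results

*Proof of Proposition 1.* Fix an idea, and treat the paths of all other ideas as part of the randomization. A $k$-round strategy then induces a $k$-round test of this idea. The costs of the $I$ induced tests sum to at most $N$, so concavity gives the upper bound.

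Conversely, run a $k$-round test of cost less than $n$ independently on every idea. If a round would exceed the budget $nI$, stop and implement nothing. By the law of large numbers, this event has vanishing probability. The loss per idea then vanishes because $\Delta$ is integrable. Continuity of $F_k$ on $(0,\infty)$ gives the limit.

Rounding $\tau$ up to a multiple of $h$ produces a test with finitely many rounds and adds at most $h$ to the cost. Hence $F=\sup_kF_k$, and the statements for $F$ follow. □

Call a test *monotone* if its power is nondecreasing. The next lemma is a version of a classical fact (Sobel, 1953; Brown et al., 1979).

**Lemma A.1** (Monotone Tests Suffice). *For $n>0$, $F(n)$ is the supremum of the value over monotone tests of cost at most $n$.*

*Proof.* Fix $\lambda\ge0$. Consider maximizing $\mathbb E[\Delta1_A]-\lambda\mathbb E[\tau]$ with $\tau\in\{0,h,\dots,Jh\}$.

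Given $X_{jh}=x$, the posterior is proportional to $e^{\delta x-\delta^2jh/2}G(d\delta)$. It is stochastically increasing in $x$. So the posterior mean $m_j(x)$ is nondecreasing, and the law of $X_{(j+1)h}$ is stochastically increasing in $x$. The value functions are $V_J=m_J^+$ and

$$V_j=\max\{0,\ m_j,\ \mathbb E[V_{j+1}\mid x]-\lambda h\}.$$

The posterior mean is a martingale. Backward induction therefore shows that $V_j\ge0$ is nondecreasing and that $V_j-m_j\ge0$ is nonincreasing.

An optimal test stops when $V_j\in\{0,m_j\}$ and implements if $V_j=m_j$. It implements exactly when, for some $j$, we have $V_j=m_j$ and $V_i>0$ for all $i<j$. This event is preserved when the path is raised, so the test is monotone. By rounding and letting $h\to0$, the supremum of value minus $\lambda$ times cost is the same over monotone tests as over all tests.

Let $F^\uparrow$ be the production function for monotone tests. It is concave and nondecreasing. Take $\lambda$ to be a supergradient of $F^\uparrow$ at $n$. Any test of cost at most $n$ then has value minus $\lambda n$ at most $F^\uparrow(n)-\lambda n$. □

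For $a,b>0$, the *line* $(a,b)$ is the rule that drops the idea when $X_t=bt-a$. Its survival probability is $(1-e^{-2a(\delta-b)})^+$, and its expected duration under $\mathbb P_0$ is $a/b$. For $\delta\le b/2$, it lasts beyond $t$ with probability at most $e^{ab/2-b^2t/8}$. So it is a screen.

More generally, run a monotone test, drop the idea on $A^c$, and apply the line to fresh increments on $A$. The result is a screen with

$$q(\delta)=\beta(\delta)\big(1-e^{-2a(\delta-b)}\big)^+,\qquad\mathbb E_0[\theta]=\mathbb E_0[\tau]+\beta(0)\,a/b.\tag{A.3}$$

**Lemma A.2** (Rescaling a Screen). *Assume $M<0$, and fix a screen $\theta$ with threshold $D$. As $d\to\infty$, there are tests with $\tau\le1/d$, cost $(\mathbb E_0[\theta]+o(1))d^{-2}$, and value at least $\mathbb E[T(dD)]-o(d^{-2})$.*

*Proof.* The process $dX_{t/d^2}$ is a Brownian motion with drift $\Delta/d$. Apply $\theta$ to it, set $\tau=(\theta\wedge d)/d^2$, and implement if $\theta>d$.

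The event $\Delta>\eta d$ contributes at most $d\,\mathbb P(\Delta>\eta d)\to0$ to $d^2\mathbb E[\tau]$. Its complement contributes

$$\int_0^d\mathbb E\big[\mathbb P_{\Delta/d}(\theta>t);\ \Delta\le\eta d\big]\,dt,$$

which tends to $\mathbb E_0[\theta]$ by dominated convergence. The value is at least $\mathbb E[\Delta^+q(\Delta/d)]-Ce^{-\eta d}$, and $\mathbb E[\Delta^+q(\Delta/d)]=\mathbb E[T(dD)]$. □

**Lemma A.3** (A Staged Test). *Assume $M<0$. Fix $k\ge1$, $r>0$ and $\epsilon>0$. For large $d$, some $k$-round test has cost at most $2(1+\epsilon)d^{-2}\log_k(d^r)$ and value at least $(1-\epsilon)T(d)-d^{-r}$.*

*Proof.* Let $\ell_j=\log_{k-j+1}(d^r)$, so that $\ell_{j+1}=e^{\ell_j}$. Round $j$ has size $s_j=(2+\epsilon)\ell_j/d^2$. The idea passes the round if the increment of $X$ exceeds $\sqrt{2\ell_js_j}$. It is dropped at its first failure and implemented after $k$ passes.

Qualities $\delta\ge d$ pass every round with probability tending to one, uniformly in $\delta$. Qualities $\delta\le\sqrt d$ pass round $j$ with probability at most

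$$1-\Phi\big(\sqrt{2\ell_j}-\sqrt{ds_j}\big)=o(e^{-\ell_j}),$$

because $ds_j\ell_j\to0$. For these qualities, each round after the first has expected size $o(d^{-2})$, and implementation has probability $o(d^{-r})$. Qualities above $\sqrt d$ have probability $O(d^{-1/2})$ and use $O(d^{-2}\log d)$ users. The cost is therefore $s_1+o(d^{-2})$, and the bound on the value follows. □

### A.3 Proof of the Main Theorems

#### A.3.1 Proof of Theorem 1

**Part 1: The Inequality**

Set $\omega(z)=0$ for $z\le1$. For $z>1$, set

$$\omega(z)=2(z^2-1)\int_1^z\frac{\phi(1)-y\phi(y)}{(y^2-1)^2\phi(y)}\,dy.$$

The integrand is nonnegative and extends smoothly to $y=1$, because $y\phi(y)$ is maximized there. So $\omega\ge0$, and $\omega'$ is locally Lipschitz.

The polynomial $z^2-1$ solves $f''-zf'+2f=0$. Writing $\omega=(z^2-1)v$, we get for $z>1$

$$\omega''-z\omega'+2\omega=\frac{\big((z^2-1)^2\phi\,v'\big)'}{(z^2-1)\phi}=2.\tag{A.4}$$

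By L'Hôpital's rule,

$$\omega(z)\sim\frac{2\phi(1)}{z^3\phi(z)}\quad\text{as }z\to\infty.\tag{A.5}$$

In particular $\mathbb E[\omega(Z)]<\infty$. Put $w_t=t\,\omega(X_t/\sqrt t)$ for $t>0$, and $w_0=0$.

**Claim 1.** *For every bounded stopping time, $\mathbb E_0[w_\tau]\le\mathbb E_0[\tau]$.*

*Proof.* Fix $s>0$. By Itô's formula and (A.4), for $t\ge s$ the process $w_t$ equals $w_s+\int_s^t1\{X_u>\sqrt u\}\,du$ plus a local martingale. Since $w\ge0$, localization and Fatou's lemma give

$$\mathbb E_0[w_\tau;\ \tau>s]\le s\,\mathbb E[\omega(Z)]+\mathbb E_0[\tau].$$

Let $s\downarrow0$. □

**Claim 2.** *For every $\epsilon>0$ there is $R\ge1$ such that, for all $r>0$ and all real $z$,*

$$\int_r^\infty2u^{-3}e^{uz-u^2/2}\,du\le(\kappa+\epsilon)\,\omega(z)+R/r^2.$$

*Proof.* We have $e^{uz-u^2/2}=\phi(u-z)/\phi(z)$. Consider $\int_{1/z}^\infty2u^{-3}\phi(u-z)\,du$ as $z\to\infty$. The range $u\le z/2$ contributes at most $z^2\phi(z/2)$. The rest is asymptotic to $2z^{-3}$ by dominated convergence. By (A.5), there is $z_0>1$ such that

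$$\int_{1/z}^\infty2u^{-3}e^{uz-u^2/2}\,du\le(\kappa+\epsilon)\,\omega(z)\quad\text{for }z\ge z_0.$$

For such $z$, the range $r\le u\le1/z$ contributes at most $e/r^2$. For $z<z_0$, the exponential is at most $e^{z_0^2/2}$. Take $R=\max\{e,e^{z_0^2/2}\}$. □

Substituting $u=\delta\sqrt\tau$ in Claim 2 gives

$$\int_a^\infty2\delta^{-3}L_\delta(\tau)\,d\delta\le(\kappa+\epsilon)\,w_\tau+R/a^2.$$

This also holds when $\tau=0$. Multiply by $1_A$, take expectations under $\mathbb P_0$, and apply Claim 1. This proves the first statement of the theorem.

For the second, assume $\mathbb E_0[\theta]<\infty$, and apply the first to the test $(\theta\wedge t,\{\theta>t\})$. Here $\beta(0)\le\mathbb E_0[\theta]/t$ and $\beta(\delta)\ge\mathbb P_\delta(\theta=\infty)$. Let $t\to\infty$, and then let $a$ and $\epsilon$ tend to zero.

**Part 2: Sharpness**

Fix $K>3$ and define a rule $\theta_K$ as follows. At time 1, continue with probability $\min\{1,(X_1^2-1)/K\}$ if $X_1>1$, and drop the idea otherwise. After time 1, drop it as soon as $X_t\le\sqrt t$.

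Under $\mathbb P_\delta$, the process $Y_s=sX_{1/s}$ is a Brownian motion started at $\delta$. Hence $Q_s=Y_s^2-s$ is a martingale in the filtration of $Y$. Note that $Q_1=X_1^2-1$, and that $X_t>\sqrt t$ is equivalent to $Y_{1/t}>\sqrt{1/t}$.

**Claim 3.** *For $t\ge1$, $\mathbb P_0(\theta_K>t)\le\phi(1)/(Kt)$.*

*Proof.* The martingale $Q$ vanishes when $Y_s=\sqrt s$. By optional stopping,

$$K\,\mathbb P_0(\theta_K>t)\le\mathbb E_0\big[Q_1;\ Y_s>\sqrt s\text{ on }[1/t,1]\big]=\mathbb E_0\big[Q_{1/t};\ Y_{1/t}>\sqrt{1/t}\big].$$

The last expression equals $t^{-1}\int_1^\infty(z^2-1)\phi(z)\,dz=\phi(1)/t$. □

**Claim 4.** *For $0<\delta\le1$, $\mathbb P_\delta(\theta_K=\infty)\ge(1-3/K)\,\delta^2/K$.*

*Proof.* Let $\rho$ be the first time at which $Y_s=\sqrt s$. Optional stopping gives $\mathbb E_\delta[Q_s;\rho>s]=\delta^2$ for every $s$.

On $\{\rho>s\}$, the event $\rho>2s$ requires $Y$ to stay above $\sqrt s$ for $s$ more units of time. By the reflection principle, this has conditional probability at most $Y_s/\sqrt s-1\le Q_s/(2s)$. It follows that $\mathbb P_\delta(\rho>s)\le\delta^2/s$ for all $s>0$.

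Since $d\langle Q\rangle_s=4(Q_s+s)\,ds$,

$$\mathbb E_\delta[Q_{1\wedge\rho}^2]=\delta^4+4\int_0^1\mathbb E_\delta[Q_s+s;\ \rho>s]\,ds\le9\delta^2.$$

Using $\min\{1,y\}\ge y-y^2/4$, we obtain

$$\mathbb P_\delta(\theta_K=\infty)=\mathbb E_\delta[\min\{1,Q_1/K\};\ \rho>1]\ge\frac{\delta^2}{K}-\frac{9\delta^2}{4K^2}.\qquad\square$$

For $H>4$, the test $(\theta_K\wedge H,\{\theta_K>H\})$ is monotone, because raising the path preserves survival. Follow it with the line $(K\sqrt H,1/\sqrt H)$. By (A.3) and Claim 3, the resulting screen has

$$\mathbb E_0[\theta]\le2+\phi(1)K^{-1}\log H.$$

By (A.3) and Claim 4, integrating over $2/\sqrt H\le\delta\le1$,

$$\mathbb E[D^{-2}]\ge(1-e^{-2K})(1-3/K)K^{-1}\log(H/4).$$

As $H\to\infty$ and then $K\to\infty$, the ratio of these bounds tends to $1/\phi(1)=\kappa$. □

#### A.3.2 Proof of Theorem 2

**Part 1: The Upper Bound**

Fix $\epsilon\in(0,1)$, and choose $B>0$ with $G([-B,B])\ge1/(1+\epsilon)$. For any test of cost at most $n$, there is $\delta_0\in[-B,B]$ with

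$$\mathbb E_{\delta_0}[\tau]\le(1+\epsilon)n.$$

Fix such a $\delta_0$ and write $p=\beta(\delta_0)$. Subtracting $\delta_0t$ from the path shows that $u\mapsto\beta(\delta_0+u)$ is the power of a *shifted test*. It has the same number of rounds, and its expected duration at quality zero is $\mathbb E_{\delta_0}[\tau]$.

**Claim 5** (Typical Ideas). *For every sufficiently large $d$ there is $C$ such that*

$$\mathbb E[\Delta\beta(\Delta);\ \Delta<d]\le-|M|p/2+Cn.$$

*Proof.* Take $d\ge B$ with $\mathbb E[\Delta;|\Delta|<d]\le-3|M|/4$. Qualities at most $-d$ contribute a nonpositive amount.

For $|\delta|<d$, put $x=|\sqrt{\beta(\delta)}-\sqrt p|$. By (A.1), $x^2\le4d^2n$. For any $\xi>0$,

$$|\beta(\delta)-p|\le2x\sqrt p+x^2\le\xi p+(1+1/\xi)\,4d^2n.$$

Choose $\xi=|M|/(4\mathbb E|\Delta|)$. □

Say that a pair $(R,m)$ is *valid* for the test if some random variable $D\in(0,\infty]$ satisfies

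$$\beta(\delta_0+u)\le Rp+\mathbb P(D\le u)\ \text{ for all }u>0,\qquad\mathbb E[D^{-2}]\le m\,\mathbb E_{\delta_0}[\tau].$$

**Claim 6** (Outliers). *If $(R,m)$ is valid and $d_1\ge d\ge B/\epsilon$, then*

$$\mathbb E[\Delta\beta(\Delta);\ \Delta\ge d]\le Rp\,T(d)+U\big((1+\epsilon)^3mn\big),\tag{A.6}$$

$$\mathbb E[\Delta\beta(\Delta);\ d\le\Delta<d_1]\le Rp\,T(d)+8mn\,S(d_1).\tag{A.7}$$

*Proof.* For $\delta\ge d$ we have $0<\delta-\delta_0\le(1+\epsilon)\delta$. So $D'=D/(1+\epsilon)$ satisfies

$$\beta(\delta)\le Rp+\mathbb P(D'\le\delta),\qquad\mathbb E[D'^{-2}]\le(1+\epsilon)^3mn.$$

Multiply the first inequality by $\delta$ and integrate against $G$. The second term contributes at most $\mathbb E[T(D')]$ in (A.6). In (A.7) it contributes at most $\mathbb E[T(D');D'<d_1]\le S(d_1)\,\mathbb E[D'^{-2}]$. □

By Lemma A.1, we may assume that the test is monotone. Take $R$ from Theorem 1. The function $(\beta(\delta_0+u)-Rp)^+$ is continuous and nondecreasing in $u\ge0$, and vanishes at zero. It is therefore the distribution function of some $D\in(0,\infty]$.

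Unless it is identically zero, it is positive exactly on an interval $(a,\infty)$. Apply Theorem 1 to the shifted test on this interval, taking a limit if $a=0$. This shows that $(R,\kappa+\epsilon)$ is valid.

Choose $d$ large enough for Claims 5 and 6, and with $R\,T(d)\le|M|/4$. Then

$$\text{value}\le-|M|p/4+Cn+U\big((1+\epsilon)^3(\kappa+\epsilon)n\big).\tag{A.8}$$

Since $\epsilon$ is arbitrary, the upper bound follows.

**Part 2: The Lower Bound**

The line $(1/2,1/2)$ has $\mathbb E_0[\theta]=1$ and $q(1)=1-e^{-1/2}$. By Lemma A.2 and the concavity of $F$, for large $d$,

$$(1-e^{-1/2})\,T(d)\le(1+\epsilon)F(d^{-2})+d^{-2}.$$

Now apply (A.2).

**Part 3: The Constants**

The sharpness of $\kappa$ follows from (A.10) below.

For the lower constant, take $h$ large and let $d_j=h^{j^2}$ for $j\ge1$. Put mass $d_j^{-2}$ at each $d_j$, and the remaining mass $\mu$ at $-1$. For large $h$ we have $\sum_j1/d_j<\mu/4$. Let $n=d_j^{-2}$ and $j\to\infty$. Then $U(n)\ge1/d_j$, so $n=o(U(n))$.

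A test of cost at most $n$ has $\mathbb E_{-1}[\tau]\le n/\mu$. Put $p=\beta(-1)$. By (A.1), $\beta(d_i)\le2p+(d_i+1)^2n/\mu$. Using this for $i<j$, and $\beta\le1$ for $i>j$, we get

$$\text{value}=-\mu p+\sum_i\frac{\beta(d_i)}{d_i}\le-\frac{\mu p}{2}+\frac{\beta(d_j)+o(1)}{d_j}.$$

A nonnegative value forces $p\to0$. The second inequality in (A.1) then gives $\beta(d_j)\le1-e^{-1/(2\mu)}+o(1)$. So $\liminf_{n\to0}F(n)/U(n)\le1-e^{-1/(2\mu)}$. Finally, $\mu\to1$ as $h\to\infty$. □

#### A.3.3 Proof of Theorem 3

We treat critical priors at the same time, with $\alpha=3$. Put $\gamma=(\alpha-1)/2$.

**Part 1: Preliminary Results**

We use three facts about regular variation (Bingham et al., 1987, Theorems 1.5.2, 1.5.6 and 1.5.3).

- As $d\to\infty$, $T(xd)/T(d)\to x^{1-\alpha}$ uniformly on $[x_0,\infty)$, for any $x_0>0$.
- For every $\epsilon>0$, if $d$ and $xd$ are both large, then $T(xd)/T(d)\le(1+\epsilon)\max\{x^{1-\alpha+2\epsilon},x^{1-\alpha-2\epsilon}\}$.
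- If $\alpha<3$, then $S(d)\sim d^2T(d)$.

The last conclusion also holds for critical priors, by inspection. In both cases $T(d)=d^{1-\alpha+o(1)}$ and $d^2T(d)\to\infty$.

**Claim 7.** *As $n\to0$, $U(n)\sim T(n^{-1/2})$.*

*Proof.* Clearly $U(n)\ge T(n^{-1/2})$.

Suppose that $\alpha<3$, and take $\epsilon$ with $0<\gamma-\epsilon$ and $\gamma+\epsilon<1$. Recall that $y^g\le1-g+gy$ for $g\in[0,1]$. The second fact then gives, for all small $n$ and all $d$ above a fixed $d_0$,

$$T(d)\le(1+\epsilon)\,T(n^{-1/2})\big(1-\gamma+\epsilon+(\gamma+\epsilon)d^{-2}/n\big).$$

By (A.2), $U(n)\le(1+\epsilon)(1+2\epsilon)T(n^{-1/2})+Cn$.

For a critical prior, $T(u^{-1/2})\sim cu\exp\sqrt{\tfrac12\log(1/u)}$. This function is increasing and concave near zero. Extend it linearly and apply (A.2). □

**Claim 8.** *For $\Lambda\ge1$, define $R_0=1$ and $R_j=R_{j-1}e^{\Lambda R_{j-1}}$. The pair $\big(R_k,(1+\Lambda)/(2\Lambda^2)\big)$ is valid for every $k$-round test. Moreover, $\log_kR_k\sim\Lambda$ as $\Lambda\to\infty$.*

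*Proof.* By shifting, assume $\delta_0=0$. Let $s_j=\tau_j-\tau_{j-1}$ and $\ell_j=\Lambda R_{j-1}$. For $u>0$, a change of measure gives

$$\beta(u)\le R_k\beta(0)+\mathbb P_u(L_u(\tau)>R_k).$$

On the last event, some $j$ has $L_u(\tau_{j-1})\le R_{j-1}$ and $L_u(\tau_j)>R_j$. Then $\log L_u$ rises by more than $\ell_j$ in round $j$.

Under $\mathbb P_u$ and given $\mathcal F_{\tau_{j-1}}$, this increment is distributed as $v/2+\sqrt vZ$, where $v=u^2s_j$. It exceeds $\ell_j$ exactly when $v>V_j$, where $V_j=(\sqrt{Z^2+2\ell_j}-Z)^2$. Changing measure on $\mathcal F_{\tau_{j-1}}$, with $Z$ independent of everything else, gives

$$\mathbb P_u(L_u(\tau)>R_k)\le\psi(u):=\sum_{j=1}^kR_{j-1}\,\mathbb P_0(u^2s_j>V_j).$$

The function $\psi$ is continuous and nondecreasing, with $\psi(0)=0$. Also,

$$\mathbb E[1/V_j]=\frac{\mathbb E\big(\sqrt{Z^2+2\ell_j}+Z\big)^2}{4\ell_j^2}=\frac{1+\ell_j}{2\ell_j^2}.$$

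Therefore

$$\int_0^\infty\psi(u)\frac{2\,du}{u^3}=\sum_{j=1}^kR_{j-1}\frac{1+\ell_j}{2\ell_j^2}\,\mathbb E_0[s_j]\le\frac{1+\Lambda}{2\Lambda^2}\,\mathbb E_0[\tau].$$

Let $D$ have distribution function $\min\{1,\psi\}$. This proves validity.

Finally, $\log R_1=\Lambda$. For $j\ge2$ we have $R_{j-1}\le\log R_j\le(1+\Lambda)R_{j-1}$, so $\log_2R_j\sim\log R_{j-1}$. Induction gives $\log_kR_k\sim\Lambda$. □

**Part 2: Tests with $k$ Rounds**

For the lower bound, apply Lemma A.3 with $r=(1+\epsilon)(\alpha-1)$ and $d=(1+2\epsilon)t_k(n)/\sqrt n$. The cost is below $n$ for small $n$, and $d^{-r}=o(T(d))$. Letting $\epsilon\to0$ gives $F_k(n)\ge(1-o(1))\,T(t_k(n)/\sqrt n)$.

For the upper bound, fix $\epsilon\in(0,1)$ and let $d_1=n^{-(1-\epsilon)/2}$. Split the qualities into three ranges.

- Below a large fixed $d$, use Claim 5.
- On $[d,d_1)$, use (A.7) and Claim 8 with $\Lambda=1$. Choose $d$ so that the corresponding $R_k$ satisfies $R_kT(d)\le|M|/4$.
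- On $[d_1,\infty)$, use (A.6) and Claim 8, with $\Lambda$ chosen so that $R_kT(d_1)=|M|/4$.

The terms in $p$ have a nonpositive sum. Hence

$$F_k(n)\le Cn+8nS(d_1)+U\Big((1+\epsilon)^3\,\frac{1+\Lambda}{2\Lambda^2}\,n\Big).\tag{A.9}$$

Here $\Lambda\sim\log_k(1/T(d_1))$. So $2\Lambda\sim(1-\epsilon)t_1(n)^2$ if $k=1$, and $2\Lambda\sim t_k(n)^2$ if $k\ge2$. By Claim 7, the last term in (A.9) is at most

$$(1+o(1))\Big(\frac{(1+\epsilon)^3}{1-\epsilon}\Big)^\gamma\,T\big(t_k(n)/\sqrt n\big).$$

The other two terms are negligible. If $\alpha<3$, they are $n^{\gamma+\epsilon(1-\gamma)+o(1)}$, while $T(t_k(n)/\sqrt n)=n^{\gamma+o(1)}$. For a critical prior, put $y=\tfrac12\log(1/n)$. They are then $O(ne^{\sqrt{(1-\epsilon)y}})$, while

$$T\big(t_k(n)/\sqrt n\big)\sim cn\,e^{\sqrt y}/t_k(n)^2,\qquad t_k(n)^2=O(y).$$

Letting $\epsilon\to0$ proves $F_k(n)\sim T(t_k(n)/\sqrt n)$ in both cases.

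**Part 3: Fully Sequential Tests**

For a fixed screen, $D^{-2}$ is bounded, so $\mathbb E[D^{-2\gamma}]^{1/\gamma}$ is continuous and nondecreasing in $\gamma$. Theorem 1 gives $\kappa_3=\kappa$. It follows that $\kappa_\alpha\le\kappa$ and that $\kappa_\alpha\uparrow\kappa$. The line with $a=b=1/\sqrt2$ has $\mathbb E_0[\theta]=1$ and $\mathbb E[D]=\sqrt2$. So $\kappa_\alpha\ge1/2$ by Jensen's inequality.

For the lower bound, apply Lemma A.2 to any screen with $\mathbb E_0[\theta]>0$, taking $d^2=(1+\epsilon)\mathbb E_0[\theta]/n$. By Fatou's lemma, $\liminf\mathbb E[T(dD)]/T(d)\ge\mathbb E[D^{1-\alpha}]$. Letting $\epsilon\to0$ and optimizing over screens gives

$$\liminf_{n\to0}F(n)/T(n^{-1/2})\ge\kappa_\alpha^\gamma.$$

For a critical prior, the upper bound in Theorem 2 and Claim 7 match this. Together with Part 2, we obtain

$$F(n)\sim\kappa\,U(n),\qquad F_k(n)\sim\frac{U(n)}{2\log_k(1/n)}.\tag{A.10}$$

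For these priors, $U(xn)\sim xU(n)$ and $n=o(U(n))$. So the constant $\kappa$ in Theorem 2 cannot be lowered.

It remains to prove the upper bound for $\alpha<3$. Consider monotone tests with cost at most $n$ and nonnegative value. By (A.8), $p\to0$ uniformly over these tests. Fix $\zeta>0$ and let $d_1=2\zeta/\sqrt n$. By Claim 5 and (A.7), with $R$ and $d$ as in (A.8),

$$\mathbb E[\Delta\beta(\Delta);\ \Delta<d_1]\le Cn+8(\kappa+1)\,nS(d_1),\qquad nS(d_1)\sim(2\zeta)^{3-\alpha}\,T(n^{-1/2}).$$

Follow the shifted test with the line $(\sqrt n/\zeta^2,\ \zeta/\sqrt n)$. By (A.3), for small $n$ the resulting screen has

$$\mathbb E_0[\theta]\le(1+\epsilon)n+pn/\zeta^3\le(1+2\epsilon)n.$$

For $\delta\ge d_1$ and small $n$, we have $(1+\epsilon)\delta+\delta_0\ge\delta$. So (A.3) and monotonicity give

$$(1-e^{-2/\zeta})\,\beta(\delta)\le\mathbb P\big(D\le(1+\epsilon)\delta\big).$$

Integrate, and use the uniform convergence of $T(x/\sqrt n)/T(1/\sqrt n)$ on $[2\zeta,\infty)$:

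$$\begin{aligned}(1-e^{-2/\zeta})\,\mathbb E[\Delta\beta(\Delta);\ \Delta\ge d_1]&\le\mathbb E\big[T\big(\max\{d_1,D/(1+\epsilon)\}\big)\big]\\&\le T(n^{-1/2})\Big((1+\epsilon)^{2\gamma}n^{-\gamma}\,\mathbb E[D^{1-\alpha}]+o(1)\Big).\end{aligned}$$

By the definition of $\kappa_\alpha$, we have $\mathbb E[D^{1-\alpha}]\le(\kappa_\alpha(1+2\epsilon)n)^\gamma$. Let $n\to0$, and then let $\epsilon$ and $\zeta$ tend to zero. This gives

$$F(n)\sim\kappa_\alpha^\gamma\,T(n^{-1/2})\sim T\big(1/\sqrt{\kappa_\alpha n}\big).\qquad\square$$

#### A.3.4 Proof of Theorem 4

The second statement is (A.10). For the first, we consider each sign of $M$.

**Case $M<0$.** If $\mathbb P(\Delta>0)=0$, then $F=0$. Assume otherwise.

As $z\to\infty$, the ratio $\Phi(\delta-z)/\Phi(-z)$ tends to infinity for $\delta>0$, and it is at most one for $\delta\le0$. So $\mathbb E[\Delta\,\Phi(\Delta-z)]>0$ for large $z$. Hence $F_1(1)>0$, and concavity gives $n=O(F_k(n))$.

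The function $u\log_k(1/u)$ is increasing and concave near zero. Extend it linearly to a concave increasing function $g$ on $[0,\infty)$. Lemma A.3 with $r=2$, followed by (A.2), gives

$$(1-\epsilon)\,U(m)\le F_k\big(2(1+\epsilon)g(m)\big)+Cm.$$

Take $m=(\kappa+\epsilon)n$, so that $g(m)\le m\log_k(1/n)$ for small $n$. Theorem 2 and the concavity of $F_k$ now yield

$$F(n)\le\frac{2(1+\epsilon)(\kappa+\epsilon)}{1-\epsilon}\,\log_k(1/n)\,F_k(n)+Cn.$$

The last term is $O(F_k(n))$, and $\epsilon$ is arbitrary.

**Case $M>0$.** We have $\mathbb E[\Delta1_A]-M=\mathbb E[(-\Delta)1_{A^c}]$. Reflecting the prior and the path reduces this case to the previous one.

**Case $M=0$.** Assume that $\Delta$ is not identically zero, and let $J(n)=\mathbb E[|\Delta|\min\{1,|\Delta|\sqrt n\}]$. Then $\sqrt n=O(J(n))$. Implementing when $X_n>0$ gives

$$F_1(n)\ge\mathbb E\big[\Delta\big(\Phi(\Delta\sqrt n)-\tfrac12\big)\big]\ge\phi(1)J(n).$$

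For any test of cost at most $n$, choose $\delta_0$ and $p$ as in Section A.3.2. By (A.1), $|\beta(\delta)-p|\le\min\{1,2(|\delta|+B)\sqrt n\}$. The value is $\mathbb E[\Delta(\beta(\Delta)-p)]$, which is at most $2J(n)+2B\,\mathbb E|\Delta|\sqrt n$. Thus $F(n)=O(F_1(n))$, which is stronger than required. □

### A.4 Additional Proofs

*Proof of Corollary 1.* We have $T(d)=d\,\mathbb P(\Delta\ge d)+\int_d^\infty\mathbb P(\Delta>x)\,dx$. So the tail condition holds exactly when $d^2T(d)$ is bounded.

If $d^2T(d)$ is bounded, then $U(n)\le Cn$. Proposition 1 and Theorem 2 give $\Pi(I,N)\le C'N$ for all $I$.

Otherwise, let $d\to\infty$ along a sequence with $d^2T(d)\to\infty$. Apply Lemma A.2 to the line $(1/2,1/2)$, and round the stopping time up to a fine grid. This gives a test with finitely many rounds, $\tau\le2/d$, cost at most $3d^{-2}$, and value at least $T(d)/3-d^{-2}$.

Take $I=\lfloor Nd^2/12\rfloor$ ideas and test them one after another. Start an idea only if at most $N/2$ users have been spent. The budget is respected once $2/d\le N/2$. By Markov's inequality, each idea is started with probability at least $1/2$. Whether it is started is independent of its own quality and path. Hence

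$$\Pi(I,N)\ge\frac I2\Big(\frac{T(d)}3-\frac1{d^2}\Big)\to\infty.\qquad\square$$
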